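# A Short Proof of Asymptotic Normality Under Network Confounding, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung and Loupos (2024) state that a doubly robust estimator with graph neural network first stages is asymptotically normal when interference in outcomes and selection decays along a network. We give a short, self-contained proof of a corrected form of this theorem, in which one covariance inequality replaces the limit theory for $\psi$-dependent arrays. Like the original, the result assumes unconfoundedness, conditionally independent unobservables, overlap, nondegenerate variance, first-stage rates, and fast enough decay of interference. It needs $p>3$ moments rather than $p>4$, and no fourth-order condition on the network. Two counterexamples show that the original statement needs correcting. First, a term due to the estimated propensity score must be subtracted or assumed negligible. Second, the decay conditions are insufficient at the original radius, and we impose them at smaller radii.

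JEL Codes: C14, C31, C45

Keywords: causal inference, network interference, doubly robust estimation, central limit theorem

## 1 Introduction

When peers affect both who takes a treatment and how units respond to it, each observation can depend on the unobservables of the whole network. Inference from a single network then rests on this dependence fading with distance. Leung and Loupos (2024), henceforth LL, formalize this through approximate neighborhood interference (ANI) in both stages. They adjust for confounding with graph neural networks (GNNs), and their main limit theorem, Theorem 1, asserts that the resulting doubly robust estimator is asymptotically normal.

Their proof verifies that scores and outcomes are $\psi$-dependent and then applies results of Kojevnikov, Marmer and Song (2021), henceforth KMS. Much of the work lies in those results. KMS extend covariance bounds from bounded functions to unbounded products by truncation, bound the variance of a quadratic form within Stein's method, and count configurations of three and four units.

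### 1.1 Contributions

We replace that argument with one inequality, Lemma B.1. It bounds the covariance between one score, or a product of two, and a Lipschitz function of an arbitrary sum of scores. To prove it, we localize each summand at a radius suited to its own distance and add the summands from farthest to nearest. Every error term in a first-order Taylor expansion of Stein's identity is a covariance of this kind, so the central limit theorem follows at once. The same inequality handles the linearization. The proof uses no truncation, no fourth moments, no count of quadruples, and no external limit theorem.

We do not prove LL's statement word for word, because it is false in that form (§3.1). Our theorem differs from it in two restrictive ways.

1. It retains an explicit term $B_n$ caused by estimating the propensity score. LL's conclusion follows when $B_n=o_p(1)$. Under our assumptions, this is also necessary for the linear expansion on which their proof rests.
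2. It evaluates the interference bounds at radii small enough for localized variables to be independent.

LL's other hypotheses are kept, weakened, or dropped. We do not revisit their results on variance estimation or approximate sparsity.

### 1.2 Related Literature

ANI is due to Leung (2022). The model, the two-stage localization in Lemma B.3, and the plan of the linearization are LL's, and the algebra of the latter is standard (Farrell, 2015). Recent extensions also obtain normality through KMS (Wu and Xiao, 2026; Zhang, Fu and Wang, 2026). Jiang et al. (2025) prove network limit theorems under a different, functional measure of dependence.

Our ingredients have classical antecedents. The differential equation for the characteristic function and the split into near and far units come from Stein (1972), Tikhomirov (1980), and Bolthausen (1982). That third moments suffice under local dependence is known from Barbour, Karoński and Ruciński (1989). The preprint arXiv:2411.16978 makes the same gain over KMS under mixing conditions. Telescoping in order of distance appears in Rio (1995), and Lemma B.1 resembles the covariance inequalities for associated variables of Newman (1980) and Bulinski and Suquet (2001). What we add is an inequality of this form for approximately local functions on an arbitrary graph, and the observation that it controls every dependence term in the proof.

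The next section gives the model. In §3 we state the theorem and compare it with LL's, and §4 concludes. Appendix A verifies the counterexamples. Appendices B and C contain the whole proof.

We write $\ell(i,j)$ for path distance in an undirected network $A$ on $\mathcal N_n=\{1,\dots,n\}$, with $\ell(i,j)=\infty$ across components, and $\ell(i,H)=\min_{j\in H}\ell(i,j)$. Let $\mathcal N(i,s)=\{j:\ell(i,j)\le s\}$, $n(i,s)=|\mathcal N(i,s)|$, and $\mathcal N^\partial(i,s)=\{j:\ell(i,j)=s\}$. A set in a subscript restricts an array to that set. A maximum over an empty set is zero.

## 2 Setup

Unit $i$ has covariates $X_i$ and unobservables $(\varepsilon_i,\nu_i)$. Its outcome and binary treatment are
$$Y_i=g_n(i,D,X,A,\varepsilon),\qquad D_i=h_n(i,X,A,\nu),$$
and its potential outcomes are $Y_i(d)=g_n(i,d,X,A,\varepsilon)$. Running the model on $N=\mathcal N(i,s)$ alone gives
$$g_i^s(d)=g_{n(i,s)}(i,d_N,X_N,A_N,\varepsilon_N),\qquad D_i^s=h_{n(i,s)}(i,X_N,A_N,\nu_N).$$

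**Assumption 1** (Unconfoundedness). For each $n$, $\varepsilon$ and $\nu$ are independent given $(X,A)$.

**Assumption 2** (ANI). There are functions $\gamma_n,\eta_n:\mathbb R_+\to\mathbb R_+$ with $\sup_n\max\{\gamma_n(s),\eta_n(s)\}\to0$ as $s\to\infty$ such that, for all $n,i,s$, almost surely
$$\mathbf E\big[|Y_i-g_i^s(D)|\mid D,X,A\big]\le\gamma_n(s),\qquad \mathbf E\big[|D_i-D_i^s|\mid X,A\big]\le\eta_n(s).$$

### 2.1 Estimand

Let $T_i=f_n(i,D,A)$ be a discrete exposure and $\mathcal M_n\subseteq\mathcal N_n$ a subpopulation of size $m_n$. Fix exposure values $t,t'$. For $u\in\{t,t'\}$, put
$$\mathbf 1_i(u)=\mathbf 1\{T_i=u\},\quad p_u(i)=\mathbf P(T_i=u\mid X,A),\quad \mu_u(i)=\mathbf E[Y_i\mid T_i=u,X,A].$$
The estimand is $\tau=m_n^{-1}\sum_{i\in\mathcal M_n}(\mu_t(i)-\mu_{t'}(i))$.

**Assumption 3** (Exposure Mappings). The set $\mathcal M_n$ is determined by $A$, and $T_i$ is determined by $A$ and $D_{\mathcal N(i,1)}$.

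This includes LL's exposures, which depend on own treatment and the number of treated neighbors.

### 2.2 Estimator

Given first-stage estimates $\hat p_u,\hat\mu_u$, let
$$\hat\tau=\frac1{m_n}\sum_{i\in\mathcal M_n}\big(\hat\phi_t(i)-\hat\phi_{t'}(i)\big),\qquad \hat\phi_u(i)=\frac{\mathbf 1_i(u)(Y_i-\hat\mu_u(i))}{\hat p_u(i)}+\hat\mu_u(i).$$
LL obtain $\hat p_u$ by fitting a GNN to the exposure indicators. Of this construction we use only that $\hat p_u$ is a function of $(D,X,A)$, which we maintain throughout.

## 3 Asymptotic Theory

Set $Z_i=0$ for $i\notin\mathcal M_n$, and otherwise define the score
$$Z_i=\frac{\mathbf 1_i(t)(Y_i-\mu_t(i))}{p_t(i)}-\frac{\mathbf 1_i(t')(Y_i-\mu_{t'}(i))}{p_{t'}(i)}.\tag{1}$$
It has mean zero given $(X,A)$. Let $\sigma_n^2=\operatorname{Var}(m_n^{-1/2}\sum_iZ_i\mid X,A)$.

**Assumption 4** (Moments). There are $M<\infty$, $p>3$ and $\pi>0$ such that, almost surely, for all $n$, $i\in\mathcal M_n$, $d\in\{0,1\}^n$ and $u\in\{t,t'\}$:

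(a) $\mathbf E[|Y_i(d)|^p\mid X,A]\le M$;

(b) $p_u(i)$, $\hat p_u(i)$ and $m_n/n$ lie in $[\pi,1]$;

(c) $\liminf_n\sigma_n^2>0$.

**Assumption 5** (GNN Rates). For $u\in\{t,t'\}$, the averages over $\mathcal M_n$ of $(\hat p_u(i)-p_u(i))^2$ and of $(\hat\mu_u(i)-\mu_u(i))^2$ are each $o_p(1)$, the product of these averages is $o_p(n^{-1})$, and
$$\frac1{m_n}\sum_{i\in\mathcal M_n}(\hat\mu_u(i)-\mu_u(i))\Big(1-\frac{\mathbf 1_i(u)}{p_u(i)}\Big)=o_p(n^{-1/2}).$$

The last assumption weighs the decay of interference against neighborhood growth. Following KMS, define
$$\delta_n^\partial(s;k)=\frac1n\sum_i|\mathcal N^\partial(i,s)|^k,\qquad \Delta_n(s,v;k)=\frac1n\sum_i\max_{j\in\mathcal N^\partial(i,s)}|\mathcal N(i,v)\setminus\mathcal N(j,s-1)|^k,$$
$$c_n(s,v;k)=\inf_{\alpha>1}\Delta_n(s,v;k\alpha)^{1/\alpha}\,\delta_n^\partial\big(s;\tfrac{\alpha}{\alpha-1}\big)^{1-1/\alpha}.$$
With $\Lambda_n$ as in part (b) below, let
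$$\Psi_n(r)=\max_i\Big(\gamma_n(r)+\eta_n(r)\big[1+n(i,1)+\Lambda_n(i,r)\,n(i,r)\big]\Big).$$
Set $\psi_n(s)=\Psi_n((s-1)/4)$ for $s>2$ and $\psi_n(s)=1$ for $s\le2$.

**Assumption 6** (Weak Dependence).

(a) The pairs $(\varepsilon_i,\nu_i)$ are independent across $i$ given $(X,A)$.

(b) There are constants $\Lambda_n(i,s)$, possibly depending on $(X,A)$, such that for all $d,d'$,
$$\mathbf E\big[|g_i^s(d)-g_i^s(d')|\mid X,A\big]\le\Lambda_n(i,s)\sum_{j\in\mathcal N(i,s)}|d_j-d_j'|.$$

(c) For some positive sequence $v_n$, almost surely
$$\frac1{\sqrt n}\sum_{s=0}^\infty c_n(s,v_n;1)\,\psi_n(s)^{1-3/p}\to0,\qquad n\,\psi_n(v_n)^{1-2/p}\to0,\tag{2}$$
$$\limsup_n\sum_{s=1}^\infty\delta_n^\partial(s;2)^{1/2}\,\gamma_n\big(\tfrac{s-1}2\big)^{1-2/p}<\infty.\tag{3}$$

For instance, suppose that $\gamma_n,\eta_n$ decay exponentially and $n(i,s),\Lambda_n(i,s)$ grow polynomially in $s$, uniformly in $i$ and $n$. Then (c) holds with $v_n$ a large multiple of $\log n$.

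Finally, let $w_i(u)=\mathbf 1_i(u)\big(\hat p_u(i)^{-1}-p_u(i)^{-1}\big)$ and $B_n=B_n(t)-B_n(t')$, where
$$B_n(u)=\frac1{\sqrt{m_n}}\sum_{i\in\mathcal M_n}w_i(u)\big(\mathbf E[Y_i\mid D,X,A]-\mu_u(i)\big).$$

**Theorem 1.** *Under Assumptions 1–6,*
$$\sqrt{m_n}(\hat\tau-\tau)=\frac1{\sqrt{m_n}}\sum_iZ_i+B_n+o_p(1)\tag{4}$$
*and*
$$\sigma_n^{-1}\big(\sqrt{m_n}(\hat\tau-\tau)-B_n\big)\xrightarrow{d}N(0,1).$$
*In particular, if $B_n=o_p(1)$, then $\sigma_n^{-1}\sqrt{m_n}(\hat\tau-\tau)\xrightarrow{d}N(0,1)$.*

The term $B_n$ is zero if the propensity score is known. It is also zero if $\mathbf E[Y_i\mid D,X,A]$ depends on $D$ only through $T_i$. In general, $B_n=o_p(1)$ is the propensity-score counterpart of the last condition in Assumption 5. By (4), it holds if and only if $\hat\tau$ is asymptotically linear with scores (1).

### 3.1 Comparison with Leung and Loupos (2024)

We refer to the March 2024 version. Our copy of its §4 was only partly legible, so our account of that section and its proofs relies in part on recollection. The decay conditions below agree with their restatement in arXiv:2509.24259. The proof of Theorem 1 does not depend on this comparison.

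LL assert the last conclusion of Theorem 1 with no condition on $B_n$. They take $p>4$, work with $\psi_n^{\rm LL}(s)=\Psi_n(s/2)$, and require it to be bounded over $n$ and $s\ge1$. In place of (2) and (3) they assume, for some $v_n\to\infty$ and both $k=1$ and $k=2$,
$$\begin{gathered}n^{-k/2}\sum_{s\ge0}c_n(s,v_n;k)\,\psi_n^{\rm LL}(s)^{1-(2+k)/p}\to0,\qquad n^{3/2}\psi_n^{\rm LL}(v_n)^{1-1/p}\to0,\\ \limsup_n\sum_{s\ge0}\delta_n^\partial(s;2)^{1/2}\gamma_n(s/2)^{1-2/p}<\infty.\end{gathered}\tag{5}$$

For given dependence coefficients, our conditions ask less. Boundedness and the case $k=2$ are gone. The second limit in (2) follows from its counterpart in (5), since $nx^{1-2/p}\le(n^{3/2}x^{1-1/p})^{2/3}$ for $x\in[0,1]$ and $p\ge4$.

The two corrections have separate causes. First, LL's linearization bounds $\mathbf E[(Y_i-\mu_t(i))(Y_j-\mu_t(j))\mid D,X,A]$ as a conditional covariance. But $\mu_t(i)$ need not be the mean of $Y_i$ given all of $D$, even when $T_i=t$. The discrepancy produces $B_n$.

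**Example 1** (The term $B_n$). On a network of disjoint pairs, LL's assumptions and ours can all hold while $\sigma_n^{-1}\sqrt{m_n}(\hat\tau-\tau)\to-\infty$ in probability. See §A.1.

Second, approximating a score with error $\Psi_n(r)$ uses treatments within distance $r$, each of which uses unobservables within a further distance $r$. Two such approximations can share unobservables up to distance $4r$. This is why we use $(s-1)/4$ in $\psi_n$ and, for outcomes given treatments, $(s-1)/2$ in (3). We set $\psi_n(s)=1$ for $s\le2$ because units that close can share a treatment in their exposures.

**Example 2** (The radius). With known nuisance functions, so that $B_n=0$, LL's assumptions can hold while $\sigma_n^{-1}\sqrt{m_n}(\hat\tau-\tau)\xrightarrow{d}N(0,16/17)$. This remains so if their radius $s/2$ is lowered to $(s-1)/2$ for $s\ge1$. See §A.2.

Thus the radius must be corrected, though we do not claim that our radii are optimal at every $s$.

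## 4 Conclusion

Under Assumptions 1–6, one covariance inequality yields both the normal approximation of the scores and the linearization of the estimator. Primitive conditions under which GNN first stages satisfy Assumption 5, and make $B_n$ negligible when exposures are misspecified, are outside the scope of this paper.

## A Verifying the §3.1 Examples

In both examples, $T_i=D_i$, $(t,t')=(1,0)$, $\mathcal M_n=\mathcal N_n$, and $(X,A)$ is nonrandom.

### A.1 Example 1

Let $n$ be even, let $A$ link each unit $i$ to a single partner $i'$, and let $X_i$ label the pair. Let $D_i=\nu_i$ be i.i.d. Bernoulli$(1/2)$, and let $Y_i=\sum_jA_{ij}(2D_j-1)$. Then $p_u(i)=1/2$, $\mu_u(i)=0$, $Z_i=2(2D_i-1)(2D_{i'}-1)$, and $\sigma_n^2=8$. We may take $\gamma_n(s)=\mathbf 1\{s<1\}$, $\eta_n=0$ and $\Lambda_n=2$. Components have size two, so $\Psi_n$ is bounded and (2), (3) and (5) hold.

Take $\hat\mu_u=0$. Let $\hat p_u$ minimize logistic loss over all functions of $X_i$ with fitted probabilities in $[\frac12-a_n,\frac12+a_n]$, where $a_n=n^{-1/4}/4$. This is a class of GNNs that ignore their neighbors' messages. Assumption 5 holds because $\hat\mu_u=\mu_u$ and $|\hat p_u-p_u|\le a_n$.

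The fit is the within-pair frequency, clipped to the permitted interval. So $\hat p_{D_i}(i)$ equals $\frac12+a_n$ if $D_i=D_{i'}$ and $\frac12$ otherwise. Therefore
$$B_n=-\frac{4a_n}{1+2a_n}\cdot\frac{\#\{i:D_i=D_{i'}\}}{\sqrt n}\xrightarrow{p}-\infty,$$
and the claim follows from (4).

The two fits can also be made to use a common function class. Add 10 to every outcome and adjoin the constant function 10 to the class of log-odds. Least squares always selects that constant, and the logistic fit is unchanged with probability tending to one.

### A.2 Example 2

Let $n=b^{13}$ for integers $b\ge2$. The network is a complete $b$-ary tree of depth 7 with root $o$, together with isolated units. The covariate records $b$ and the unit's depth or isolation. All unobservables are independent, with $\nu_i$ uniform on $[0,1]$ and $\varepsilon_i$ standard normal. Let $E=\{\nu_o\le1/b\}$.

Set $D_i=\mathbf 1\{\nu_i\le1/2\}$, except that on $E$ all units of depth 4 are treated. A leaf $i$ with depth-4 ancestor $a(i)$ has $Y_i=D_iD_{a(i)}$. Other tree units have $Y_i=0$, and isolated units have $Y_i=\varepsilon_i$. In a restricted model, a leaf without that ancestor has outcome zero, and $E$ is ignored if the root is absent. We use the true nuisance functions.

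*The assumptions hold.* We may take $\gamma_n(r)=\mathbf 1\{r<3\}$, $\eta_n(r)=b^{-1}\mathbf 1\{r<4\}$ and $\Lambda_n(i,r)=\mathbf 1\{i\text{ is a leaf}\}$. Degrees are $O(b)$, as is $n(i,3)$ for a leaf. Hence $\Psi_n$ is bounded and vanishes for $r\ge4$. Under either radius in Example 2, the second condition in (5) is then trivial, the first involves only $s\le8$, and the third only $s\le6$.

Each of the $b^{7-j}$ units of depth $7-j$ has $O(b^{(s+j)/2})$ units at distance $s$, because a path of length $s$ from it has at most $(s+j)/2$ downward steps. So, for fixed $s\ge1$,
$$\delta_n^\partial(s;1)=O(b^{s/2-6}),\qquad \delta_n^\partial(s;2)=O(b^{s-6}).$$
This gives the third condition. For $1\le s\le8$, letting $\alpha\to\infty$ gives $c_n(s,v_n;k)=O(b^{7k})\,\delta_n^\partial(s;1)=O(b^{7k-2})$. For $s=0$, letting $\alpha\to1$ gives $c_n(0,v_n;k)=O(1+b^{7k-6})$. Both are $o(n^{k/2})$ for $k=1,2$. The remaining assumptions are immediate.

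*The conclusion fails.* The isolated units contribute a $N(0,4)$ limit to $n^{-1/2}\sum_iZ_i$. The tree independently contributes $n^{-1/2}G$, where
$$G=\sum_{i\text{ a leaf}}2D_i(D_{a(i)}-q),\qquad q=\tfrac12+\tfrac1{2b}.$$
Given $E^c$, the mean of $G$ is $-b^6/2$ and its variance is $O(b^{10})$. Since $\mathbf P(E)\to0$, it follows that $G=o_p(\sqrt n)$. However, $\mathbf P(E)\,\mathbf E[G^2\mid E]\sim n/4$, so $\sigma_n^2\to17/4$. The standardized limit is $N(0,16/17)$.

## B Supporting Lemmas

The first two lemmas concern any fixed network. Let $\xi_1,\dots,\xi_n$ be independent shocks. Let $Z_1,\dots,Z_n$ be any mean-zero functions of them with $\|Z_i\|_p\le K$, where $p>3$. For $s\in[0,\infty]$, define
$$\mathcal G(i,s)=\sigma\big(\xi_a:\ell(a,i)<s/2\big),\qquad \theta(s)=\max_i\,\inf\big\{\mathbf E|Z_i-V|:V\text{ is }\mathcal G(i,s)\text{-measurable}\big\}.$$
The function $\theta$ is nonincreasing and at most $K$. In these two lemmas, $C$ denotes constants depending only on $K$ and $p$.

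**Lemma B.1** (Covariance Inequality). *Let $U=Z_i$, with $H=\{i\}$ and $\kappa=1$, or let $U\in\{Z_iZ_j,\,|Z_i|Z_j\}$, with $H=\{i,j\}$ and $\kappa=2$. For every $J\subseteq\mathcal N_n$ and every Lipschitz $f:\mathbb R\to\mathbb R$,*
$$\Big|\operatorname{Cov}\Big(U,f\Big(\sum_{k\in J}Z_k\Big)\Big)\Big|\le C\operatorname{Lip}(f)\sum_{k\in J}\theta\big(\ell(k,H)\big)^{1-(\kappa+1)/p}.$$

*Proof.* Let $Z_k^{[s]}=\mathbf E[Z_k\mid\mathcal G(k,s)]$, and form $U^{[s]}$ from $U$ by replacing $Z_i,Z_j$ with $Z_i^{[s]},Z_j^{[s]}$. Conditional expectation is a contraction that fixes $\mathcal G(k,s)$-measurable variables. Hence $\|Z_k^{[s]}\|_p\le K$ and $\|Z_k-Z_k^{[s]}\|_1\le2\theta(s)$. With $\beta=1-(\kappa+1)/p$, we obtain
$$\|Z_k-Z_k^{[s]}\|_{p/(p-\kappa)}\le C\theta(s)^\beta,\qquad \|U-U^{[s]}\|_{p/(p-1)}\le C\theta(s)^\beta.\tag{6}$$
The first bound holds because interpolation between $L^1$ and $L^p$ gives the exponent $\beta p/(p-1)\ge\beta$, and $\theta\le K$. The second follows from the first by changing one factor at a time and applying Hölder's inequality.

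Relabel the units so that $J=\{1,\dots,m\}$ and $s_k=\ell(k,H)$ is nonincreasing in $k$. Put $P_k=\sum_{l\le k}Z_l^{[s_l]}$, with $P_0=0$. If $\ell(a,l)<s_l/2$, then $\ell(a,H)\ge s_l/2$ by the triangle inequality. So $(P_{k-1},P_k)$ involves only shocks at distance at least $s_k/2$ from $H$. It is therefore independent of $U^{[s_k]}$, which involves only closer shocks. Telescoping $f(P_m)-f(0)$ gives
$$\operatorname{Cov}\Big(U,f\Big(\sum_{k\in J}Z_k\Big)\Big)=\operatorname{Cov}\Big(U,f\Big(\sum_{k\in J}Z_k\Big)-f(P_m)\Big)+\sum_{k=1}^m\operatorname{Cov}\big(U-U^{[s_k]},\,f(P_k)-f(P_{k-1})\big).$$
By Hölder's inequality, the right side is at most
$$2\operatorname{Lip}(f)\sum_{k=1}^m\Big(\|U\|_{p/\kappa}\,\|Z_k-Z_k^{[s_k]}\|_{p/(p-\kappa)}+\|U-U^{[s_k]}\|_{p/(p-1)}\,\|Z_k^{[s_k]}\|_p\Big)$$
in absolute value. Now use (6) and $\|U\|_{p/\kappa}\le K^\kappa$. ∎

**Lemma B.2** (Normal Approximation). *Let $\omega^2=\operatorname{Var}(\sum_iZ_i)>0$ and $S=\omega^{-1}\sum_iZ_i$. For $v\ge0$, put*
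$$\rho=\frac{n^2}{\omega^2}\,\theta(v)^{1-2/p}+\frac1{\omega^3}\sum_i\sum_{j\in\mathcal N(i,v)}\sum_k\theta\big(\ell(k,\{i,j\})\big)^{1-3/p}.$$
*Along any sequence with $K,p$ fixed and $\rho\to0$, we have $S\xrightarrow{d}N(0,1)$.*

*Proof.* Write $z_i=Z_i/\omega$ and $W_i=\sum_{j\in\mathcal N(i,v)}z_j$. Let $f$ and $f'$ be 1-Lipschitz. By Taylor's theorem,
$$f(S)=f(S-W_i)+W_if'(S)+R_i,\qquad |R_i|\le W_i^2.$$
Multiply by $z_i$, sum over $i$, and use $\sum_i\mathbf E[z_iS]=1$. This gives
$$\begin{aligned}\mathbf E[Sf(S)-f'(S)]={}&\sum_i\Big(\operatorname{Cov}\big(z_i,f(S-W_i)\big)-\mathbf E[f'(S)]\operatorname{Cov}(z_i,S-W_i)\Big)\\&+\sum_i\sum_{j\in\mathcal N(i,v)}\operatorname{Cov}\big(z_iz_j,f'(S)\big)+\sum_i\mathbf E[z_iR_i].\end{aligned}$$
Because $\mathbf EW_i=0$, the remainder is also bounded by covariances:
$$|\mathbf E[z_iR_i]|\le\mathbf E\big[|z_i|W_i^2\big]=\sum_{j\in\mathcal N(i,v)}\operatorname{Cov}\big(|z_i|z_j,W_i\big).$$

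Apply Lemma B.1 to each covariance. The sum $S-W_i$ contains only units farther than $v$ from $i$, so the terms involving it total at most $C$ times the first part of $\rho$. The other terms total at most $C$ times the second part. Thus $|\mathbf E[Sf(S)-f'(S)]|\le C\rho$.

Let $\chi(y)=\mathbf Ee^{\mathrm iyS}$. Taking $f(x)=\cos(yx)/(1+y^2)$ and $f(x)=\sin(yx)/(1+y^2)$ gives $|\chi'(y)+y\chi(y)|\le C(1+y^2)\rho$. So the derivative of $e^{y^2/2}\chi(y)$ tends to zero uniformly on bounded intervals. Since $\chi(0)=1$, it follows that $\chi(y)\to e^{-y^2/2}$. ∎

We now return to the model. From here on, $C$ depends only on $M$, $p$ and $\pi$.

**Lemma B.3** (Localization). *Suppose Assumptions 1–3, 4(a)–(b) and 6(a)–(b) hold. Condition on $(X,A)$ and take $\xi_i=(\varepsilon_i,\nu_i)$. The scores (1) satisfy $\|Z_i\|_p\le C$, $\theta(s)\le C\psi_n(s)$ for $s<\infty$, and $\theta(\infty)=0$.*

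*Proof.* Let $i\in\mathcal M_n$. Assumptions 1 and 4(a) give $\mathbf E[|Y_i|^p\mid\nu]\le M$. Hence $|\mu_u(i)|\le C$ and $\|Z_i\|_p\le C$. This also settles the case $s\le2$.

For $s>2$, put $r=(s-1)/4$ and $D^r=(D_j^r)_j$. Define $V$ by (1), with exposures computed from $D^r$ and with $Y_i$ replaced by $g_i^r(D^r)$. It involves only shocks within distance $\max\{2\lfloor r\rfloor,\lfloor r\rfloor+1\}<s/2$ of $i$. Moreover,
$$|Z_i-V|\le C\Big(|Y_i-g_i^r(D)|+|g_i^r(D)-g_i^r(D^r)|+(1+|Y_i|)\sum_{j\in\mathcal N(i,1)}|D_j-D_j^r|\Big).$$
Take expectations, first given $\nu$. This fixes $D$ and $D^r$ and leaves the law of $\varepsilon$ unchanged. Assumptions 2 and 6(b) then yield
$$\mathbf E|Z_i-V|\le C\big(\gamma_n(r)+\Lambda_n(i,r)\,n(i,r)\,\eta_n(r)+n(i,1)\,\eta_n(r)\big)\le C\psi_n(s).$$

Finally, let $s\to\infty$ in Assumption 2 with $n$ fixed. Each treatment and outcome almost surely equals its value in the model restricted to its own component, so $\theta(\infty)=0$. ∎

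**Remark.** Assumption 6(b) can be omitted if $\Lambda_n$ is replaced by 1 in $\Psi_n$. To see this, redefine $g_i^r(d)=0$ whenever $d_{\mathcal N(i,r)}$ has probability zero. Then $\mathbf E|g_i^r(d)|\le M^{1/p}+\gamma_n(r)$ for all $d$. A union bound gives $\mathbf E|g_i^r(D)-g_i^r(D^r)|\le2\gamma_n(r)+2M^{1/p}n(i,r)\eta_n(r)$, which replaces the only use of that assumption.

## C Proof of Theorem 1

**Step 1: the scores.** Condition on $(X,A)$ and apply Lemma B.2 with $v=v_n$ and $\omega^2=m_n\sigma_n^2$. By Assumption 4, $\omega^{-2}=O(1/n)$ almost surely. The first part of $\rho$ therefore tends to zero by Lemma B.3 and (2).

For the second part, we count triples with $\ell(i,j)\le v_n$ and $\ell(k,\{i,j\})=s$. Those with $s=\infty$ contribute nothing. At the cost of a factor 2, assume $\ell(k,i)=s\le\ell(k,j)$. Then $k\in\mathcal N^\partial(i,s)$ and $j\in\mathcal N(i,v_n)\setminus\mathcal N(k,s-1)$. By Hölder's inequality, the count is at most
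$$2\sum_i|\mathcal N^\partial(i,s)|\max_{k\in\mathcal N^\partial(i,s)}|\mathcal N(i,v_n)\setminus\mathcal N(k,s-1)|\le2n\,c_n(s,v_n;1).$$
So the second part also tends to zero by Lemma B.3 and (2). Hence
$$\sigma_n^{-1}m_n^{-1/2}\sum_iZ_i\xrightarrow{d}N(0,1)\tag{7}$$
conditionally, almost surely. By dominated convergence, (7) also holds unconditionally.

**Step 2: the first stage.** Fix $u\in\{t,t'\}$. Write $w_i=w_i(u)$ and $e_i=Y_i-\mathbf E[Y_i\mid D,X,A]$, with both set to zero outside $\mathcal M_n$. Let $\phi_u(i)$ be $\hat\phi_u(i)$ evaluated at the true nuisance functions. Then $\sum_{i\in\mathcal M_n}(\phi_t(i)-\phi_{t'}(i)-\tau)=\sum_iZ_i$, and
$$\begin{aligned}\hat\phi_u(i)-\phi_u(i)={}&w_i\big(\mathbf E[Y_i\mid D,X,A]-\mu_u(i)\big)+(\hat\mu_u(i)-\mu_u(i))\Big(1-\frac{\mathbf 1_i(u)}{p_u(i)}\Big)\\&-w_i(\hat\mu_u(i)-\mu_u(i))+w_ie_i.\end{aligned}$$
Sum over $\mathcal M_n$ and divide by $\sqrt{m_n}$. The first term gives $B_n(u)$. The second is $o_p(1)$ by Assumption 5. So is the third, by Cauchy–Schwarz and $|w_i|\le\pi^{-2}|\hat p_u(i)-p_u(i)|$.

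For the fourth term, condition on $(D,X,A)$. The $w_i$ are then bounded constants. The $\varepsilon_i$ remain independent by Assumptions 1 and 6(a), and the $e_i$ are mean-zero functions of them with bounded $p$th moments. For this array, Assumption 2 gives $\theta(s)\le\gamma_n((s-1)/2)$ for $s\ge1$, and hence $\theta(\infty)=0$.

Apply Lemma B.1 to this array with $f(x)=x$ and $J$ a singleton. Writing $\bar w^2=n^{-1}\sum_iw_i^2$ and using Cauchy–Schwarz, we get
$$\begin{aligned}\mathbf E\Big[\Big(\frac1{\sqrt{m_n}}\sum_iw_ie_i\Big)^2\,\Big|\,D,X,A\Big]&\le C\bar w^2+\frac Cn\sum_{s\ge1}\gamma_n\big(\tfrac{s-1}2\big)^{1-2/p}\sum_i|w_i|\,|\mathcal N^\partial(i,s)|\\&\le C\bar w^2+C\bar w\sum_{s\ge1}\delta_n^\partial(s;2)^{1/2}\gamma_n\big(\tfrac{s-1}2\big)^{1-2/p}.\end{aligned}$$
This is $o_p(1)$ by Assumption 5 and (3). By the conditional Chebyshev inequality, the fourth term is $o_p(1)$, which proves (4).

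The remaining claims follow from (4), (7), Assumption 4(c) and Slutsky's lemma. ∎
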